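# The Worst-Case Marginal Coverage Error of Moment-Calibrated Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-calibrated conformal prediction reweights the calibration data by empirical likelihood and fits a score threshold by weighted quantile regression. Its marginal coverage error is known to be $O(n^{-1/2})$, against $O(n^{-1})$ without weights. We determine how much of this gap can be closed, for a fixed bounded feature map with an intercept, bounded nondegenerate moment functions, and conditionally continuous scores. If the features take finitely many values, the error is $O(n^{-1})$. For every other feature map there are distributions, depending on $n$, under which the moment restrictions are correct and the method undercovers by order $n^{-1/2}$. For a fixed covariate distribution, we give upper and lower bounds in terms of a modulus of the features. With a covariate density bounded above and below, the worst-case error is, up to logarithms, $n^{-2/3}$ for affine thresholds, $n^{-(k+1)/(2k+1)}$ for polynomials of degree $k$, and $n^{-2^m/(2^{m+1}-1)}$ for linear splines with $m$ equal pieces. Finally, in an explicit sequence of models, every rule that outputs an affine threshold and matches the mean squared coverage errors of moment calibration has worst-case marginal error at least of order $n^{-1/2}$.

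**Keywords:** empirical likelihood; lower bounds; marginal coverage; moment restrictions; quantile regression.

## 1 Introduction

Split conformal prediction turns a score $S=s(X,Y)$ and $n$ calibration observations into a prediction set. For continuous scores, its marginal coverage lies within $1/(n+1)$ of the nominal level $1-\alpha$ (Vovk et al., 2005). To control coverage across covariate values, one can use the set $\{y:s(x,y)\le\Phi(x)^\top\beta\}$, where $\Phi(x)\in\mathbb R^d$ is a vector of features and $\beta$ is fitted by quantile regression. The marginal error is then $O(d/n)$ for every distribution with conditionally continuous scores (Gibbs et al., 2025a,b).

Wang et al. (2026) add side information in the form of a known restriction $\mathrm E\{h(X,Y)\}=0$, which they impose through empirical likelihood weights. They show that this lowers the limiting variance of training-conditional coverage. Their marginal guarantees, however, are only $O(n^{-1/2})$, both for a constant threshold (their Corollary 1) and for quantile regression (their Theorem 5). A bias of that order would be as large as the fluctuations that the weights are meant to reduce.

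One might attribute this rate to the proof, since deleting an observation changes the weights by only $O(n^{-1})$ in total. We show that this explanation is right for discrete features and wrong for all others. Throughout, $\Phi$ is bounded and spans the constants, $h$ is bounded and nondegenerate, and the scores are conditionally continuous. There are three results.

- **Finite and infinite feature ranges.** If $\Phi$ takes finitely many values, the marginal error is $O(n^{-1})$. Otherwise the worst-case undercoverage is of order $n^{-1/2}$. Thus Corollary 1 of Wang et al. improves by a factor $\sqrt n$, while the rate in their Theorem 5 is already sharp for $\Phi(x)=(1,x)^\top$ on an interval.
- **Rates for a fixed covariate distribution.** A modulus of the features gives the worst-case error up to a logarithmic factor, provided that the features are nondegenerate and the resulting rate is at least a large multiple of $\sqrt{\log n}/n$. For a uniform covariate, the exponent is $2/3$ for affine thresholds, $4/7$ for cubics, and $32/63$ for linear splines with five equal pieces.
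- **A lower bound for general rules.** In a sequence of models with two features and one moment restriction, no estimator of $\beta$ can both retain the mean squared coverage errors of moment calibration and have marginal error uniformly $o(n^{-1/2})$.

The distributions in the lower bounds depend on $n$, as is appropriate for testing a uniform finite-sample guarantee.

### 1.1 Related work

The closest results are the two marginal bounds of Wang et al. (2026). For unweighted quantile regression, Gibbs et al. (2025a) bound the coverage error by counting interpolated observations, and Gibbs et al. (2025b) relate leave-one-out coverage to the dual variables of the full fit. We use both ideas. They do not suffice here, because deleting one observation changes the weights of all the others.

Duchi (2025) gives optimal bounds of order $n^{-1/2}$ conditional on the calibration data. Those bounds concern fluctuations, whereas we study what remains after averaging. Bai et al. (2021) study undercoverage when $d$ grows with $n$, and Pournaderi (2026) studies the first-order efficiency of conformal thresholds with estimated covariate-shift weights. For smooth estimating equations, empirical likelihood (Qin and Lawless, 1994) has asymptotic bias of order $n^{-1}$ (Newey and Smith, 2004).

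Our modulus is a quantitative form of the theorem of Chow (1961) that first-order moments determine a threshold function; see De et al. (2014) for robust versions. The argument for discrete features is in the spirit of sensitivity theorems for linear programs (Cook et al., 1986). The rate equation balances a local drift against local noise, as in Kim and Pollard (1990). Our last result follows the strategy of Hirano and Porter (2012), who rule out unbiased estimation by passing to a Gaussian limit experiment.

Section 2 treats the worst case over all distributions, Section 3 fixes the covariate distribution, and Section 4 considers general rules. All proofs are in the Supplementary Material that follows the references.

## 2 Marginal Coverage over All Distributions

### 2.1 Weighted quantile regression and coverage moments

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n+1$, be i.i.d. from $P$. The score function is fixed, $S_i=s(X_i,Y_i)$, and $\tau=1-\alpha\in(0,1)$. The map $\Phi:\mathcal X\to\mathbb R^d$ is bounded and has linearly independent coordinates, whose span $\mathcal F$ contains the constants. Write
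$$
\mathcal F_1=\{f\in\mathcal F:\|f\|_\infty\le1\},\qquad \|v\|_*=\sup\{e^\top v:e^\top\Phi\in\mathcal F_1\}.
$$

Let $h(Z)\in\mathbb R^r$ and $\Sigma_h=\mathrm E(hh^\top)$. We call $(P,h)$ **$L$-admissible** if the conditional distribution of $S$ given $\Phi(X)$ is continuous almost surely and
$$
\mathrm E h=0,\qquad \|h\|_2\le B,\qquad \lambda_{\min}(\Sigma_h)\ge\kappa>0,\qquad B^2/\kappa\le L .
$$
These are the moment conditions of Wang et al. (2026).

The weights $\widehat w_i>0$ maximize $\sum_{i\le n}\log w_i$ subject to $\sum_iw_i=1$ and $\sum_iw_ih(Z_i)=0$. They are uniform when this problem is infeasible. With the check loss $\rho(t)=t\{\tau-\mathbf 1(t<0)\}$, let
$$
\widehat\beta\in\arg\min_\beta\sum_{i=1}^n\widehat w_i\,\rho\{S_i-\Phi(X_i)^\top\beta\},\qquad
\widehat C(x)=\{y:s(x,y)\le\Phi(x)^\top\widehat\beta\}.
$$
The theorems hold for every measurable choice of minimizer.

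Put $I_\beta(Z)=\mathbf 1\{S\le\Phi(X)^\top\beta\}$ and $M(\beta)=\mathrm E\{\Phi(X)(I_\beta-\tau)\}$. The marginal coverage error is
$$
\mathrm{Err}_n(P,h)=\|\mathrm E M(\widehat\beta)\|_*
=\sup_{f\in\mathcal F_1}\Big|\mathrm E\big[f(X_{n+1})\{\mathbf 1(Y_{n+1}\in\widehat C(X_{n+1}))-\tau\}\big]\Big| .
$$
The choice $f\equiv1$ gives ordinary marginal coverage. With uniform weights, Lemma 2 below bounds the error by $2d/(n+1)$.

The upper bounds allow any score function. In the lower bounds, $Y$ is real and $s(x,y)=y$. The scores there are bounded, so a shift turns them into absolute residuals.

### 2.2 Finite and infinite feature ranges

Suppose that $\Phi$ takes $R<\infty$ values. Let $\chi$ be the least number such that, for every $g\in\mathcal F$, some $f\in\mathcal F$ with $\|f\|_\infty\le\chi$ satisfies $f\operatorname{sign}(g)\ge1$ wherever $g\neq0$. It is finite because there are finitely many sign patterns. For the indicators of a partition, $\chi=1$.

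**Theorem 1 (Worst-case marginal coverage).**

(a) *If $\Phi$ takes $R<\infty$ values, then every $L$-admissible pair satisfies*
$$
\mathrm{Err}_n(P,h)\le C\chi R/n,
$$
*where $C$ depends only on $d$ and $L$.*

(b) *If $\Phi$ takes infinitely many values, there are constants $c>0$, $L$ and $n_0$, depending only on $\Phi$ and $\alpha$, such that for every $n\ge n_0$ some $L$-admissible pair with $r=d$ satisfies*
$$
\mathbb P\{Y_{n+1}\in\widehat C(X_{n+1})\}\le1-\alpha-c\,n^{-1/2}.
$$

In part (b), $S$ has a density given $X$, so the bound matches the rate in Theorem 5 of Wang et al. (2026). On the same distributions, discarding the side information reduces the marginal error to $O(n^{-1})$.

Part (a) covers every fixed collection of groups, overlapping or not. It also covers the constant threshold
$$
\widehat q_\alpha=\inf\Big\{q:\sum_i\widehat w_i\mathbf 1(S_i\le q)\ge\tau(n+1)/n\Big\}.
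$$

**Corollary 1 (The weighted quantile).** *Let $\Phi\equiv1$. Every $L$-admissible pair satisfies $|\mathbb P(S_{n+1}\le\widehat q_\alpha)-\tau|\le C/n$, where $C$ depends only on $L$. For fixed $\alpha$, there is a sequence of admissible pairs, with $r=1$ and a fixed $L$, whose coverage is $\tau-\alpha/n+O(n^{-2})$.*

## 3 Marginal Coverage for a Fixed Covariate Distribution

### 3.1 A modulus of the features

The covariate distribution in Theorem 1(b) changes with $n$. We now fix it to be $Q$. For $\varepsilon\ge0$, define
$$
\omega_Q(\varepsilon)=\sup\Big\{\mathrm E_Q\,a(X):\ g\in\mathcal F,\ \ 0\le a\le\mathbf 1(g\ne0),\ \ \|\mathrm E_Q\{a\operatorname{sign}(g)\Phi\}\|_*\le\varepsilon\Big\}.
$$
Here $g$ represents the difference between two thresholds, and $a(x)$ the conditional probability that the score falls between them. The modulus measures how often two prediction sets can disagree when their coverage moments nearly agree.

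The function $\omega_Q$ is nondecreasing. Taking $g\equiv1$ and rescaling $a$ give, respectively,
$$
\min(\varepsilon,1)\le\omega_Q(\varepsilon)\le1,\qquad \omega_Q(x)\le\omega_Q(\varepsilon)\max(1,x/\varepsilon). \tag{1}
$$
Thus $\omega_Q(\varepsilon)/\varepsilon^2$ is continuous and strictly decreasing on $(0,\infty)$. For $u\ge1$, the equation
$$
\omega_Q(\varepsilon)=u\varepsilon^2
$$
has a unique positive solution $\varepsilon_Q(u)$, which lies in $[u^{-1},u^{-1/2}]$. Finally, let $\Gamma=\sup_{f\in\mathcal F\setminus\{0\}}\|f\|_\infty/\mathrm E_Q|f|$. This is finite when the features are linearly independent in $L_1(Q)$.

**Theorem 2 (Bounds for a fixed covariate distribution).** *Let $n\ge3$.*

(a) *Every $L$-admissible pair with covariate distribution $Q$ satisfies*
$$
\mathrm{Err}_n(P,h)\le C\,\varepsilon_Q(n/\log n),
$$
*where $C$ depends only on $d$ and $L$.*

(b) *Suppose that $\Gamma<\infty$. There are constants $c>0$, $C_1$ and $L$, depending only on $d$, $\alpha$ and an upper bound on $\Gamma$, with the following property. If $n\varepsilon_Q(n)\ge C_1\sqrt{\log n}$, then some $L$-admissible pair with covariate distribution $Q$ and $r=d$ satisfies*
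$$
\mathbb P\{Y_{n+1}\in\widehat C(X_{n+1})\}\le1-\alpha-c\,\varepsilon_Q(n).
$$

By (1), $\varepsilon_Q(n/\log n)\le\varepsilon_Q(n)\log n$, so the two bounds differ by at most a logarithmic factor. If the condition in (b) fails, the upper bound is already $O\{(\log n)^{3/2}/n\}$.

**Remark 1 (Source of the bias).** Informally, the side information in part (b) removes nearly all sampling noise outside a set of probability $\delta\asymp n\varepsilon^2$. Two thresholds have almost the same coverage moments but cover complementary halves of this set. The weights lead the fit to choose the half that is over-represented in the sample. This selection costs $\sqrt{\delta/n}\asymp\varepsilon$ in coverage.

### 3.2 Polynomial and spline thresholds

**Corollary 2 (Exponents).** *Suppose that $Q$ has a density bounded above and away from zero, and that one of the following holds:*

1. *$\mathcal F$ consists of the polynomials of total degree at most $k\ge1$ on $[0,1]^p$, and $D=k+1$.*
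2. *$\mathcal F$ consists of the continuous piecewise linear functions on $[0,1]$ with $m\ge1$ equal pieces, and $D=2^m$.*

*Then $\omega_Q(\varepsilon)\asymp\varepsilon^{1/D}$ as $\varepsilon\to0$. For every sufficiently large fixed $L$ and all large $n$,*
$$
c\,n^{-D/(2D-1)}\ \le\ \sup\mathrm{Err}_n(P,h)\ \le\ C\,(n/\log n)^{-D/(2D-1)},
$$
*where the supremum is over $L$-admissible pairs with covariate distribution $Q$, and $c,C>0$ do not depend on $n$.*

For splines, the exponent approaches $1/2$ geometrically in the number of pieces. Even with a uniform covariate, therefore, no exponent above $1/2$ is valid for all finite-dimensional classes.

**Remark 2 (Refitting at the test point).** Suppose that the weights and the threshold are recomputed, symmetrically in the observations, with each candidate test point included, following Gibbs et al. (2025a). Expected coverage then equals expected in-sample coverage. Lemma 4 bounds the error by $Cn^{-1/2}\omega_Q(n^{-1/2})$. For the affine thresholds of Corollary 2 this is $O(n^{-3/4})$, whereas a single fit has worst-case error at least of order $n^{-2/3}$. Without weights, both constructions have error $O(n^{-1})$.

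## 4 A Lower Bound for General Threshold Rules

We next ask whether a different estimator, for example a bias-corrected one, can keep the variance reduction and avoid the loss in Theorem 1(b).

Take $\Phi(x)=(1,x)^\top$ on $[-1,1]$ and $\gamma=\min(\alpha,\tau)/2$. For large $n$, define $P^0$ as follows.

- The covariate equals $1$ with probability $1/2$, and $\pm1/n$ with probability $1/4$ each.
- Given $X=\pm1/n$, the score is uniform on $[0,1]$.
- Given $X=1$, the score is uniform on $[-\gamma n-1,-\gamma n]$ with probability $\tau$, and uniform on $[\gamma n,\gamma n+1]$ otherwise.

Set
$$
J=\mathbf 1(X=1)\{\mathbf 1(S<0)-\tau\},\qquad \sigma=\operatorname{sign}(X)\mathbf 1(X\ne1),\qquad h=J+\sigma .
$$
The residual from projecting $J$ on $h$, and its variance, are
$$
\varphi=\frac{J-\alpha\tau\sigma}{1+\alpha\tau},\qquad V=\frac{\alpha\tau}{2(1+\alpha\tau)} .
$$
For $|\theta|\le1$, let $dP^\theta=\{1+\theta\varphi/\sqrt{nV}\}\,dP^0$. Since $\varphi$ is centred and orthogonal to $h$, every $(P^\theta,h)$ is $4$-admissible for large $n$. Write $M^\theta=(M_1^\theta,M_2^\theta)^\top$ for the coverage moments under $P^\theta$.

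Each $P^0$ satisfies the assumptions of Theorem 6 of Wang et al. (2026), with target $(\tau,0)^\top$ and Jacobian $\operatorname{diag}\{1/2,1/(2n^2)\}$. The limiting variance given there for the second coverage moment equals $V+o(1)$. Without side information it equals $\alpha\tau/2+o(1)$.

**Theorem 3 (Variance reduction forces marginal error).** *Let $\widetilde\beta_n$ be any estimators, possibly randomized, based on $n$ calibration observations. Suppose that*
$$
\limsup_n\,n\,\mathrm E_0\{M_2^0(\widetilde\beta_n)^2\}\le V,\qquad
\limsup_n\,n\,\mathrm E_0\{M_1^0(\widetilde\beta_n)^2\}<\infty. \tag{2}
$$
*Then*
$$
\liminf_n\ \sqrt n\,\sup_{|\theta|\le1}\big\|\mathrm E_\theta M^\theta(\widetilde\beta_n)\big\|_*>0 .
$$
*The moment-calibrated estimator $\widehat\beta$ satisfies (2).*

The estimator may know everything about the model except $\theta$. The theorem concerns two-sided error and efficiency along a sequence of distributions. It does not exclude rules that are efficient only at each fixed distribution, or prediction sets whose thresholds lie outside $\mathcal F$.

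## 5 Concluding Remarks

The effect of correct side information on marginal coverage depends on the threshold class. For constant and group-specific thresholds, moment calibration preserves the $n^{-1}$ rate. For features with infinite range it can lower the worst-case rate to $n^{-1/2}$, and for polynomials and linear splines it loses a power of $n$ even with a uniform covariate.

We have not determined whether the logarithm in Theorem 2(a) is needed, and we have not optimized the dependence on $d$ and $L$. It is also open whether the bound for the refitted method in Remark 2 is sharp.

---

# Supplementary Material

## S1 Proofs

Write $Pg$ for an expectation and $P_ng$ for a sample mean. Put $N=n+1$, $u=n/\log n$ and $\omega=\omega_Q$. In Sections S1.1–S1.3, constants depend only on $d$ and $L$, and we may take $n$ larger than such a constant. We rescale $h$ so that $B=1$. Then $\kappa\ge1/L$, and $r\le L$ because $r\kappa\le\operatorname{tr}\Sigma_h\le1$.

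Every function class used below has subgraphs and level sets that are Boolean combinations of boundedly many half-spaces in a space of bounded dimension. Two standard inequalities therefore apply. First, a class with envelope $G$ satisfies
$$
\mathrm E\sup_g|(P_n-P)g|^p\le Cn^{-p/2}PG^p,\qquad p=2,4 \tag{3}
$$
(van der Vaart and Wellner, 1996, Theorem 2.14.1). Second, if $G\le1$, then with probability at least $1-1/n$,
$$
|(P_n-P)g|\le C\{(P|g|/u)^{1/2}+1/u\}\quad\text{for all }g. \tag{4}
$$
For indicators, (4) is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). The general case follows by integrating over level sets and applying Jensen's inequality.

### S1.1 Weights, interpolation and in-sample coverage

Let $w_\lambda=1/(1+\lambda^\top h)$, and define
$$
H_n=n^{-1/2}+\|P_nh\|_2+\|P_n(hh^\top)-\Sigma_h\|_{\rm op},
$$
$$
T_n=H_n+\sup_{f\in\mathcal F_1,\,\beta}\big\|(P_n-P)\{(1,h^\top)^\top f\,(I_\beta-\tau)\}\big\|_2 .
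$$
By (3), $\mathrm ET_n^4\le Cn^{-2}$. By (4), $T_n\le Cu^{-1/2}$ with probability at least $1-C/n$.

**Lemma 1.** *There is $c_0>0$ such that, on $\mathcal G_n=\{H_n\le c_0\}$, the weights are $\widehat w_i=w_{\widehat\lambda}(Z_i)/n$, where*
$$
\|\widehat\lambda\|_2\le CH_n\le1/4,\qquad \widehat\lambda=\Sigma_h^{-1}P_nh+O(H_n^2).
$$
*On the same event, the sample without $Z_i$ has weights of this form, with a multiplier satisfying $\|\widehat\lambda_{-i}\|_2\le1/4$ and $\|\widehat\lambda_{-i}-\widehat\lambda\|_2\le C/n$.*

*Proof.* For small $c_0$, the function $-P_n\log(1+\lambda^\top h)$ has Hessian at least $(2\kappa/9)I$ on $\|\lambda\|_2\le1/2$. Its gradient at zero has norm at most $H_n$. It therefore has a stationary point $\widehat\lambda$ of norm at most $CH_n$. Stationarity means $P_n(w_{\widehat\lambda}h)=0$, which implies $P_nw_{\widehat\lambda}=1$. These weights satisfy the Lagrange conditions of the strictly concave empirical likelihood problem. Substituting $w_\lambda=1-\lambda^\top h+O(\|\lambda\|_2^2)$ gives the expansion.

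Deleting one point changes the sample moments by $O(1/n)$, so the same argument applies to the subsample. The gradient of its objective at $\widehat\lambda$ is $O(1/n)$. Strong convexity gives the last bound. ∎

The next lemma contains the facts taken from Gibbs et al. (2025a,b), in the form needed here.

**Lemma 2.** *Almost surely, the following hold for all weights $v_i\in(0,\bar v]$ and every minimizer $\beta$ of $\sum_iv_i\rho\{S_i-\Phi(X_i)^\top\beta\}$.*

1. *At most $d$ points satisfy $S_i=\Phi(X_i)^\top\beta$.*
2. *$\|\sum_iv_i\Phi(X_i)\{I_\beta(Z_i)-\tau\}\|_*\le\bar vd$.*
3. *If $S_i\ne\Phi(X_i)^\top\beta$ and $\beta'$ minimizes the sum without its $i$th term, then $I_{\beta'}(Z_i)=I_\beta(Z_i)$.*

*Proof.* Given the features, interpolating $d+1$ specified points forces a fixed nontrivial linear relation among independent continuous scores. This has probability zero, which proves the first claim. The subgradient condition says that the sum in the second claim vanishes after the indicators of the interpolated points are replaced by suitable numbers in $[0,1]$. Since $\|\Phi\|_*\le1$, the second claim follows.

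For the third, differentiate at $\beta$ in the direction $\beta'-\beta$. The derivative of the full sum is nonnegative, and that of the reduced sum is nonpositive. Hence $\{I_\beta(Z_i)-\tau\}\Phi(X_i)^\top(\beta'-\beta)\ge0$. The threshold at $X_i$ therefore does not move towards $S_i$. ∎

**Lemma 3.** *For all $\beta,\beta'$, we have $P|I_\beta-I_{\beta'}|\le\omega\{\|M(\beta)-M(\beta')\|_*\}$.*

*Proof.* Take $g=\Phi^\top(\beta-\beta')$ and $a(x)=\mathbb P(I_\beta\ne I_{\beta'}\mid X=x)$. Then $M(\beta)-M(\beta')=\mathrm E\{a\operatorname{sign}(g)\Phi\}$. ∎

**Lemma 4.** *For $f\in\mathcal F_1$, we have $|\mathrm E\,P_n\{f(I_{\widehat\beta}-\tau)\}|\le Cn^{-1/2}\omega(n^{-1/2})$.*

*Proof.* On $\mathcal G_n$, Lemmas 1 and 2 give
$$
\|M(\widehat\beta)\|_*\le CT_n. \tag{5}
$$
This also holds off $\mathcal G_n$, where $T_n>c_0$. Since $T_n\le Cn^{-1/2}$ with positive probability, there is a nonrandom $\beta_0$ with $\|M(\beta_0)\|_*\le Cn^{-1/2}$. Put $k=\sqrt n\,\omega(n^{-1/2})\ge1$. Lemma 3 and (1) give $P|I_{\widehat\beta}-I_{\beta_0}|\le CkT_n$.

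Let $c_f=P\{hf(I_{\beta_0}-\tau)\}$. On $\mathcal G_n$, the identity $1=w_\lambda+\lambda^\top hw_\lambda$ and Lemmas 1 and 2 give
$$
P_n\{f(I_{\widehat\beta}-\tau)\}
=\widehat\lambda^\top P_n\{w_{\widehat\lambda}hf(I_{\widehat\beta}-\tau)\}+O(1/n)
=c_f^\top\Sigma_h^{-1}P_nh+O(kT_n^2).
$$
The first and last expressions also agree off $\mathcal G_n$, again because $T_n>c_0$ there. The leading term has mean zero, and $\mathrm E(kT_n^2)\le Ck/n$. ∎

### S1.2 Features with finite range (Theorem 1(a) and Corollary 1)

*Proof of Theorem 1(a).* The definition of $\chi$ gives $\mathrm Ea\le\chi\|\mathrm E\{a\operatorname{sign}(g)\Phi\}\|_*$, so $\omega(\varepsilon)\le\chi\varepsilon$.

Let $\widehat\beta_N$ and $\widehat\lambda$ be computed from all $N$ points. Let $\widehat\beta_{-i}$ be the output of the whole procedure on the sample without $Z_i$. On $\mathcal G_N$, we have $|w_{\widehat\lambda_{-i}}-w_{\widehat\lambda}|\le C/n$. Applying Lemma 2 to both fits and subtracting gives
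$$
\Big\|\sum_{j=1}^Nw_{\widehat\lambda}(Z_j)\Phi(X_j)\{I_{\widehat\beta_{-i}}(Z_j)-I_{\widehat\beta_N}(Z_j)\}\Big\|_*\le C .
$$
Test this inequality against the function $f$ that the definition of $\chi$ assigns to $g=\Phi^\top(\widehat\beta_{-i}-\widehat\beta_N)$. Every nonzero summand is then at least $1/2$. Hence the two fits disagree at no more than $C\chi$ sample points.

Call $i$ *unstable* if $I_{\widehat\beta_{-i}}(Z_i)\ne I_{\widehat\beta_N}(Z_i)$. Divide the sample into at most $2R$ classes according to $\Phi(X_j)$ and $I_{\widehat\beta_N}(Z_j)$. If $i$ is unstable, then $\widehat\beta_{-i}$ also disagrees with $\widehat\beta_N$ at every point of the same class whose score is closer to $\Phi(X_i)^\top\widehat\beta_N$. Applying this to the farthest unstable point of a class shows that the class has at most $C\chi$ unstable points.

Since $\mathbb P(\mathcal G_N^c)\le C/n$, exchangeability gives, for $f\in\mathcal F_1$,
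$$
\mathrm E[f(X_N)\{I_{\widehat\beta}(Z_N)-\tau\}]
=\mathrm E\,\frac1N\sum_{i=1}^Nf(X_i)\{I_{\widehat\beta_{-i}}(Z_i)-\tau\}
=\mathrm E\,P_N\{f(I_{\widehat\beta_N}-\tau)\}+O(\chi R/n).
$$
Lemma 4 bounds the remaining expectation by $C\chi/n$. ∎

*Proof of Corollary 1.* Put $\tau_n=\tau(n+1)/n$. If $\tau_n<1$, then $\widehat q_\alpha$ minimizes the weighted check loss at level $\tau_n$. Theorem 1(a) applies, with a constant that does not depend on the level. If $\tau_n\ge1$, both $\tau$ and the coverage lie in $[n/(n+1),1]$.

For the example, let $S$ be uniform on $[0,1]$ and $h=\mathbf 1(S\le\tau_n)-\tau_n$. Except with exponentially small probability, there are scores on both sides of $\tau_n$. Those below it then have total weight exactly $\tau_n$, and $\widehat q_\alpha$ is the largest of them. Up to exponentially small terms, the coverage is
$$
\tau_n-\int_0^{\tau_n}(1-t)^n\,dt=\tau-\alpha/n+O(n^{-2}). \qquad ∎
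$$

### S1.3 Upper bound for a fixed covariate distribution (Theorem 2(a))

Put $\varepsilon=\varepsilon_Q(u)$. Then $1/u\le\varepsilon\le u^{-1/2}$, and (1) gives
$$
\omega(x)\le u\varepsilon\max(\varepsilon,x). \tag{6}
$$
We smooth the multiplier at scale $\varepsilon$. This changes the coverage little and masks the effect of deleting a point.

*Step 1: stability.* For a sample size $m\in\{n,N\}$, let $\mathcal E_m$ be the event that $T_m\le Cu^{-1/2}$ and that (4) holds for all $|I_\beta-I_{\beta'}|$ and all $f(I_\beta-I_{\beta'})$ with $f\in\mathcal F_1$. Its probability is at least $1-C/n$.

On $\mathcal E_m$, let $\|\lambda-\widehat\lambda\|_2\le2\varepsilon$, and let $\beta$ and $\beta'$ be any fits with weights $w_\lambda$ and $w_{\widehat\lambda}$. We claim that
$$
\|M(\beta)-M(\beta')\|_*+\|P_m\{\Phi(I_\beta-I_{\beta'})\}\|_*\le C\varepsilon,\qquad
P_m|I_\beta-I_{\beta'}|\le Cu\varepsilon^2. \tag{7}
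$$

Write $x=\|M(\beta)-M(\beta')\|_*$ and $\pi=P|I_\beta-I_{\beta'}|$. Lemma 2 for both fits, together with $|w_\lambda-w_{\widehat\lambda}|\le C\varepsilon$, gives
$$
\|P_m\{w_{\widehat\lambda}\Phi(I_\beta-I_{\beta'})\}\|_*\le C\varepsilon .
$$
We also have $|w_{\widehat\lambda}-1|\le Cu^{-1/2}$, and $P_m|I_\beta-I_{\beta'}|\le2\pi+C/u$ by (4). Removing the weights and applying (4) again bounds both norms in (7) by $C\{\varepsilon+(\pi/u)^{1/2}\}$.

By Lemma 3 and (6), $\pi/u\le\varepsilon\max(\varepsilon,x)$. Thus $x\le C(\varepsilon+\sqrt{\varepsilon x})$. It follows that $x\le C\varepsilon$ and $\pi\le Cu\varepsilon^2$, which proves (7).

*Step 2: smoothing.* Let $p$ be the density on $\mathbb R^r$ proportional to $(\varepsilon-\|\cdot\|_2)_+$. It is bounded by $C\varepsilon^{-r}$ and has Lipschitz constant at most $C\varepsilon^{-r-1}$.

For $\|\lambda\|_2\le1/2$, let $b(\lambda)$ be the minimum-norm fit to all $N$ points with weights $w_\lambda$. Define $b_{-i}(\lambda)$ in the same way without $Z_i$. Let $\widehat\lambda_{-i}$ be the multiplier of that subsample if it exists and has norm at most $1/4$, and zero otherwise. For $f=e^\top\Phi\in\mathcal F_1$, put
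$$
U_i=f(X_i)\int\{I_{b_{-i}(\lambda)}(Z_i)-\tau\}\,p(\lambda-\widehat\lambda_{-i})\,d\lambda .
$$
On $\mathcal E_n$, (7) gives $\mathrm E(U_N\mid Z_1,\dots,Z_n)=e^\top M(\widehat\beta)+O(\varepsilon)$. The $U_i$ have a common mean, so
$$
e^\top\mathrm EM(\widehat\beta)=\mathrm E\Big(\frac1N\sum_iU_i\Big)+O(\varepsilon). \tag{8}
$$

*Step 3: restoring the deleted point.* Work on $\mathcal E_N$, with $\widehat\lambda$ computed from all $N$ points. Since $\|\widehat\lambda_{-i}-\widehat\lambda\|_2\le C/n\le\varepsilon$, every integral is supported in the ball of radius $2\varepsilon$ about $\widehat\lambda$. This ball has volume at most $C\varepsilon^r$.

For each $\lambda$, Lemma 2 shows that $I_{b_{-i}(\lambda)}(Z_i)=I_{b(\lambda)}(Z_i)$ for all but $d$ indices. Hence
$$
\frac1N\sum_iU_i=P_N\{f(I_{\widehat\beta_N}-\tau)\}
+\int\frac1N\sum_if(X_i)\{I_{b(\lambda)}-I_{\widehat\beta_N}\}(Z_i)\,p(\lambda-\widehat\lambda_{-i})\,d\lambda+O(1/n).
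$$
Replace $p(\lambda-\widehat\lambda_{-i})$ by $p(\lambda-\widehat\lambda)$. By the second bound in (7), the integral changes by at most
$$
C\varepsilon^r\cdot u\varepsilon^2\cdot\varepsilon^{-r-1}n^{-1}\le C\varepsilon .
$$
After this replacement, the integral is $O(\varepsilon)$ by the first bound in (7).

By Lemma 4 and (6), the mean of the first term has absolute value at most $CN^{-1/2}u\varepsilon\max(\varepsilon,N^{-1/2})\le C\varepsilon$. The complement of $\mathcal E_N$ contributes $O(1/n)$. Substituting into (8) completes the proof. ∎

### S1.4 Lower bound for a fixed covariate distribution (Theorem 2(b))

Here $c$ and $C$ depend only on $d$, $\alpha$ and $\Gamma$, which may be replaced by an upper bound. We choose a large $\Lambda\ge1$ and a small $\gamma\le1$, then a small $\theta\le\min(\alpha,\tau)/4$, and finally a large $C_1$. Constants $C_\Lambda$ may also depend on $\Lambda$. Change basis so that $\mathrm E(\Phi\Phi^\top)$ is the identity. Then $\|\Phi\|_2\le\Gamma$.

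*Step 1: construction.* Put
$$
\varepsilon=\varepsilon_Q(n),\qquad\delta=\theta n\varepsilon^2\le\theta,\qquad\Delta=(\delta/n)^{1/2}=\theta^{1/2}\varepsilon .
$$
The hypothesis gives $\delta u\ge\theta C_1^2$, so $\delta u$, $\delta n$ and $u$ are as large as we wish.

Take a pair $(g_0,a)$ attaining at least half the supremum that defines $\omega(\varepsilon)$. Multiply $a$ by a factor at most $2\theta$, and normalize $g_0=\beta_0^\top\Phi$. With $\sigma=\operatorname{sign}(g_0)$, we obtain
$$
\|g_0\|_\infty=1,\qquad0\le a\le2\theta\,\mathbf 1(g_0\ne0),\qquad\mathrm Ea=\delta,\qquad\|\mathrm E(a\sigma\Phi)\|_*\le2\theta\varepsilon\le\Delta .
$$
Let $\bar s=2+32\Gamma/(\gamma\delta)$. Given $X=x$, draw one of five types.

| Type | Conditional probability | Score |
|---|---|---|
| high | $\alpha-\gamma\delta-a(x)/2$ | $\bar s$ |
| upper | $\gamma\delta$ | $\lvert g_0(x)\rvert$ |
| central | $a(x)$ | $0$ |
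| lower | $\gamma\delta$ | $-\lvert g_0(x)\rvert$ |
| low | $\tau-\gamma\delta-a(x)/2$ | $-\bar s$ |

Add $\eta\{|g_0(x)|+\mathbf 1(g_0(x)=0)\}U$ to the score, where $U$ is an independent uniform variable on $[-1,1]$. The number $\eta\in(0,1/2)$ is chosen last and may depend on $n$. The score now has a density given $X$.

Let $K$ indicate the central type, and let $W$ indicate the upper and lower types. Define
$$
J=\Phi\{\alpha\mathbf 1(\text{low})-\tau\mathbf 1(\text{high})\},\qquad\zeta=\sigma K,\qquad\ell=\mathrm E(\sigma\Phi),
$$
$$
h=J-PJ+\Lambda\ell\,(\zeta-P\zeta).
$$
Then $h$ is a centred function of $(X,S)$, and $\|h\|_2\le2\Gamma+2\Lambda$. Given $X$, its values on the low and high types differ by $\Phi(X)$. Therefore
$$
\operatorname{Var}(e^\top h)\ge\mathrm E\{\mathbb P(\text{low}\mid X)\,\mathbb P(\text{high}\mid X)\,(e^\top\Phi)^2\}\ge\alpha\tau\|e\|_2^2/4 .
$$
The pair is $L$-admissible with $L=16(\Gamma+\Lambda)^2/(\alpha\tau)$.

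*Step 2: a good event.* The quantities in this step depend only on the covariates and types. Apply Lemma 1 to a rescaled $h$. On $\mathcal G_n$, write $w=w_{\widehat\lambda}\in[1/2,2]$, and put
$$
t=\Lambda\{P_n(w\zeta)-P\zeta\},\qquad\xi=(P_n-P)\zeta,\qquad\nu=\max_i|w(Z_i)-1|\cdot P_n(K+W).
$$
The moment constraint and the definitions give
$$
P_n(wJ)=PJ-t\ell,\qquad|t-\Lambda\xi|\le\Lambda\nu. \tag{9}
$$
By Cauchy–Schwarz, $\mathrm E(\nu\mathbf 1_{\mathcal G_n})\le C_\Lambda\delta n^{-1/2}\le C_\Lambda\theta^{1/2}\Delta$. Choose $\theta$ so that
$$
\mathrm E(\nu\mathbf 1_{\mathcal G_n})\le\Delta/\Lambda^2. \tag{10}
$$

Let $I^\pm$ indicate the low type, the lower type, and the central type with $\sigma=\pm1$. Then $\mathrm E(I^\pm-\tau\mid X)=\pm a\sigma/2$. By (9),
$$
P_n\{w\Phi(I^\pm-\tau)\}=-t\ell+v^\pm,\qquad\|v^\pm\|_*\le V_0+\nu, \tag{11}
$$
where
$$
V_0=\Delta+\max_\pm\|(P_n-P)\{(K+W)\Phi(I^\pm-\tau)\}\|_* .
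$$
By (3), $\mathrm EV_0^2\le C\Delta^2$.

For $k\in\mathcal F$, with positive and negative parts $k_+$ and $k_-$, define
$$
A^\pm_k=k_+\mathbf 1(\text{upper},\ \pm\sigma\ge0)+k_-\mathbf 1(\text{lower},\ \pm\sigma\le0).
$$
Its mean is $\gamma\delta\,\mathrm E\{|k|\mathbf 1(\pm\sigma k\ge0)\}$. Let $\mathcal E$ be the part of $\mathcal G_n$ on which
$$
|t|+\Gamma(V_0+\nu)\le\gamma\delta/32,\qquad
\max_\pm\sup_{\mathrm E|k|=1}|(P_n-P)A_k^\pm|\le\gamma\delta/8. \tag{12}
$$
By (4) and Lemma 1, with probability at least $1-C/n$ the event $\mathcal G_n$ holds and both left-hand sides are at most $C_\Lambda(\delta/u)^{1/2}$. Since $\delta u$ is large, $\mathbb P(\mathcal E^c)\le C/n$.

Because $|P\zeta|\le\Delta$, the variance of $\xi$ lies in $[\Delta^2/2,\Delta^2]$. The Berry–Esseen theorem gives $\mathbb P(|\xi|\le x\Delta)\le C\{x+(n\delta)^{-1/2}\}$, and hence
$$
\mathrm E|\xi|\ge c\Delta. \tag{13}
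$$
Define $\mathcal E'=\mathcal E\cap\{|\xi|>\nu+2\Gamma(V_0+\nu)/\Lambda\}$. Markov's inequality shows that $V_0\le\Lambda^{1/2}\Delta$ and $\nu\le\Lambda^{-1/2}\Delta$, except with probability $C\Lambda^{-1/2}$. Under these bounds, the cutoff for $|\xi|$ is at most $C\Lambda^{-1/2}\Delta$. Taking $n\delta\ge\Lambda$, we obtain
$$
1-\mathbb P(\mathcal E')\le C\Lambda^{-1/2}. \tag{14}
$$
On $\mathcal E'$, (9) shows that $t$ has the sign of $\xi$ and that $|t|>2\Gamma(V_0+\nu)$.

*Step 3: location of the fit.* For $k=e^\top\Phi$, let
$$
\mathcal R(e)=e^\top P_n(wJ)+P_n\{w(K+W)\rho(S-k)\}.
$$
Up to an additive constant, the quantile regression objective is at least $\mathcal R(e)$, with equality when $\|k\|_\infty\le\bar s-1$.

On the three middle types, $|S|\le2$, so $\rho(S-k)\ge\rho(-k)-2$. Moreover, $\rho(-k)-k(I^+-\tau)$ is nonnegative, and it equals $k_+$ on the upper type and $k_-$ on the lower type. On $\mathcal E$, (11) and (12) therefore give
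$$
\mathcal R(e)\ge e^\top(v^+-t\ell)+\tfrac14P_n(A_k^++A_k^-)-2\ge\tfrac18\gamma\delta\,\mathrm E|k|-2 .
$$
Since $\mathcal R(0)\le2$, every minimizer of $\mathcal R$ has $\|k\|_\infty\le\bar s-2$. The two objectives thus have the same minimizers. On $\mathcal E$, the fitted threshold covers all low scores and no high scores, both in the sample and in the population.

Temporarily set $\eta=0$, and suppose that $\mathcal E'$ holds with $t>0$. The derivative of $\mathcal R$ at $\beta_0$ in the direction $e$ is
$$
e^\top(v^+-t\ell)+P_n(wA_k^+).
$$
The last term comes from the upper and lower points that lie on $g_0$. Normalize $\mathrm E|k|=1$, and put $q=\mathrm E\{|k|\mathbf 1(\sigma k\ge0)\}$. Then $-e^\top\ell\ge1-2q$, so the derivative is at least
$$
t(1-2q)+\tfrac12\gamma\delta\,(q-\tfrac18)_+-\Gamma(V_0+\nu).
$$
If $q\le1/4$, this is at least $t/2-\Gamma(V_0+\nu)>0$. If $q>1/4$, it is at least $\gamma\delta/32$ by (12). Thus $\beta_0$ is the unique minimizer. When $t<0$, the same calculation with $I^-$ and $A_k^-$ gives $-\beta_0$.

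Restoring $\eta$ changes $\mathcal R$ uniformly by at most $\eta$. On $\mathcal E'$, all minimizers therefore tend to $\operatorname{sign}(\xi)\beta_0$ as $\eta\to0$. At any central point, $I_{\widehat\beta}$ then tends to $\{1+\operatorname{sign}(\xi)\sigma\}/2$. Consequently, on $\mathcal E'$ and uniformly over minimizers,
$$
(P_n-P)\{K(I_{\widehat\beta}-\tau)\}\ \longrightarrow\ (\tfrac12-\tau)(P_n-P)K+\tfrac12|\xi|. \tag{15}
$$

*Step 4: coverage.* Let $\eta>0$. On $\mathcal E$, Lemma 2 gives $P_n\{w(I_{\widehat\beta}-\tau)\}=O(1/n)$. Subtract this from $P(I_{\widehat\beta}-\tau)$, and use (9) for the low and high types. This gives
$$
P(I_{\widehat\beta}-\tau)=\Lambda\xi\,\mathrm E\sigma-(P_n-P)\{W(I_{\widehat\beta}-\tau)\}-(P_n-P)\{K(I_{\widehat\beta}-\tau)\}+O(\Lambda\nu+1/n).
$$

Take expectations. The complement of $\mathcal E$ contributes at most $C_\Lambda/n$, and (10) controls the remainder. The first term has mean zero. By (3) with envelope $W$, the second has mean at most $C\gamma^{1/2}\Delta$.

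By (3) with envelope $K$, both sides of (15) have second moment at most $C\Delta^2$. Cauchy–Schwarz and (14) bound their contributions off $\mathcal E'$ by $C\Lambda^{-1/4}\Delta$. The right-hand side of (15) has mean at least $c\Delta$ by (13). Bounded convergence now yields
$$
\limsup_{\eta\to0}\ \mathrm E\,P(I_{\widehat\beta}-\tau)\le-\big\{c-C\Lambda^{-1/4}-C\gamma^{1/2}-C_\Lambda(n\delta)^{-1/2}\big\}\Delta .
$$
Choose the parameters in the stated order so that the expression in braces exceeds $c/2$. For small enough $\eta>0$, the undercoverage is at least $c\theta^{1/2}\varepsilon/2$. ∎

### S1.5 Features with infinite range (Theorem 1(b))

Fix $x_1,\dots,x_d$ with linearly independent feature vectors. The range of $\Phi$ is bounded and infinite, so for each $n$ there are $x,x'$ with $0<\|\Phi(x)-\Phi(x')\|_*\le n^{-1/2}$. Let $Q$ be the mixture giving mass $1/(2d)$ to each $x_j$ and mass $1/4$ to each of $x$ and $x'$. Then $\Gamma$ is bounded uniformly in $n$.

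Since $\mathcal F$ contains the constants, some $g\in\mathcal F$ has $g(x)>0>g(x')$. Choose $a$ so that $a\,dQ$ gives mass $1/4$ to each of the feature values $\Phi(x)$ and $\Phi(x')$, and no mass elsewhere. This shows that $\omega_Q(n^{-1/2}/4)\ge1/2$. Hence $\varepsilon_Q(n)\ge n^{-1/2}/4$, and Theorem 2(b) applies for large $n$. ∎

### S1.6 Polynomial and spline thresholds (Corollary 2)

It suffices to compute the modulus, since $\omega(\varepsilon)\asymp\varepsilon^{1/D}$ gives $\varepsilon_Q(u)\asymp u^{-D/(2D-1)}$. Rescaling $a$ by the density ratio shows that replacing $Q$ by Lebesgue measure changes the modulus only by constant factors. Write $d\mu=a\operatorname{sign}(g)\,dx$.

*Polynomials.* A polynomial of degree at most $k$ with $\|g\|_\infty=1$ satisfies $\operatorname{Leb}\{|g|\le t\}\le C_{p,k}t^{1/k}$ on the unit cube (Carbery and Wright, 2001). The moment constraint gives $\int|g|a=\int g\,d\mu\le\varepsilon$. Therefore
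$$
\int a\le\inf_{t>0}(Ct^{1/k}+\varepsilon/t)\le C\varepsilon^{1/(k+1)}. \tag{16}
$$
Conversely, let $g(x)$ be the Legendre polynomial of degree $k$ evaluated at $2x_1/\delta-1$, and let $a=|g|\mathbf 1(x_1\le\delta)\le1$. Then $\int a\asymp\delta$. By orthogonality, $\mu$ annihilates every monomial of total degree at most $k$ except $x_1^k$, whose integral is $O(\delta^{k+1})$. This gives the matching lower bound.

*Splines.* Rescale so that the knots are $0,\dots,m$, with hat functions $B_0,\dots,B_m$. We show by induction on $m$ that $\max_j|\int B_j\,d\mu|\le\varepsilon$ implies $\int a\le C_m\varepsilon^{2^{-m}}$. We may assume $\varepsilon\le1$ and $\|g\|_\infty=1$, so that $\int|g|a\le(m+1)\varepsilon$.

On a piece where $|g|$ attains one, the argument for (16) with $k=1$ bounds the mass of $a$ by $C\sqrt\varepsilon$. This settles $m=1$. For larger $m$, delete that piece. There remain at most two intervals, each with fewer than $m$ pieces and with hat moments at most $C\sqrt\varepsilon$. The induction hypothesis gives the claim.

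For the lower bound, let $g$ have sign $(-1)^j$ at knot $j$. Its root in each piece can be placed arbitrarily, by choosing the knot values in turn. Put the first root at $1/2$. For small $\delta$, let $a=(1-\delta)/(1+\delta)$ on $[1/2-\delta,1/2)$ and $a=1$ on $(1/2,1/2+\delta]$. Then $\int B_0\,d\mu=0$, and the first piece contributes $-y_1$ to $\int B_1\,d\mu$, where $y_1=2\delta^2/(1+\delta)$.

Suppose that the piece ending at $j<m$ contributes $(-1)^jy_j$ to $\int B_j\,d\mu$. Put the next root at $j+y_j$, and let $a=1/(2-4y_j)$ on $(j+y_j,j+3y_j]$. This cancels the moment of $B_j$. It contributes $(-1)^{j+1}y_{j+1}$ to the moment of $B_{j+1}$, where
$$
y_{j+1}=2y_j^2/(1-2y_j)\le4y_j^2 .
$$
Set $a=0$ elsewhere. Only the last moment remains, and its magnitude is $y_m\le C_m\delta^{2^m}$, while $\int a\ge\delta$. ∎

### S1.7 General threshold rules (Theorem 3)

We use the notation of Section 4. Put $\Delta_\beta=\mathbf 1(X=1)\{I_\beta-\mathbf 1(S<0)\}$, and define
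$$
A_1(\beta)=\sqrt n\,M_1^0(\beta),\qquad A_2(\beta)=\sqrt n\,P^0\Delta_\beta .
$$
The function $\Delta_\beta$ has constant sign, so $P^0|\Delta_\beta|=|A_2|/\sqrt n$. Also, $P^0(\varphi J)=V$, and $\varphi=-2V\sigma$ on $\{X\ne1\}$. Uniformly in $\beta$ and $|\theta|\le1$, it follows that
$$
\sqrt n\,M_2^\theta=A_2+\theta\sqrt V+O\{(1+|A_2|)/\sqrt n\}, \tag{17}
$$
$$
\sqrt n\,M_1^\theta=A_1+\theta\sqrt V\{1-2P^0(\sigma I_\beta)\}+O(|A_2|/\sqrt n). \tag{18}
$$

Suppose that $|A_1|\le n^{1/4}$ and $0<|A_2|\le n^{1/4}$. The threshold at $X=1$ then lies in one of the two score intervals, so it equals $\operatorname{sign}(A_2)\gamma n+O(1)$. Coverage on $\{X\ne1\}$ is $\tau+o(1)$, which forces the intercept $\beta_1$ to be bounded. The thresholds at $\pm1/n$ are therefore $\beta_1\pm\operatorname{sign}(A_2)\gamma+O(1/n)$.

Up to $O(1/n)$, their average coverage is a nondecreasing function of $\beta_1$ that equals $\beta_1$ near $\tau$. Hence $\beta_1=\tau+o(1)$, and uniformly over such $\beta$,
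$$
P^0(\sigma I_\beta)=\tfrac12\gamma\operatorname{sign}(A_2)+o(1). \tag{19}
$$

Assume (2), and suppose that the conclusion fails along a subsequence. Let $\xi_n=(nV)^{-1/2}\sum_i\varphi(Z_i)$. Along a further subsequence, $\{\xi_n,A_1(\widetilde\beta_n),A_2(\widetilde\beta_n)\}$ converges in distribution under $P^0$ to some $(\xi,A_1,A_2)$. Here $\xi\sim N(0,1)$, $\mathrm EA_1^2<\infty$ and $\mathrm EA_2^2\le V$.

The likelihood ratio of the sample under $P^\theta$ is $\exp(\theta\xi_n-\theta^2/2)+o_p(1)$, and its fourth moment is bounded. Its products with the $A_j(\widetilde\beta_n)$ are bounded in $L_{4/3}$ and hence uniformly integrable. Passing to the limit in (17) gives
$$
\mathrm E\{(A_2+\theta\sqrt V)e^{\theta\xi}\}=0,\qquad|\theta|\le1 .
$$
Differentiating at zero gives $\mathrm E(A_2\xi)=-\sqrt V$. Equality in Cauchy–Schwarz forces $A_2=-\sqrt V\xi$. In particular, $A_2\ne0$ almost surely. Equations (18) and (19) now give
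$$
\mathrm E(A_1e^{\theta\xi})+\theta\sqrt V\,\mathrm E[\{1+\gamma\operatorname{sign}(\xi)\}e^{\theta\xi}]=0,\qquad|\theta|\le1 .
$$
The left-hand side is an entire function of $\theta$, so it also vanishes at $\theta=\mathrm iy$ for all real $y$. Let $y\to\infty$. The first term tends to zero by the Riemann–Lebesgue lemma, applied to $\mathrm E(A_1\mid\xi)$ times the normal density. Integration by parts shows that the second tends to $-\gamma\sqrt{2V/\pi}\ne0$. This is a contradiction.

It remains to verify (2) for $\widehat\beta$. By (5), $\sqrt n\,\|M^0(\widehat\beta)\|_*$ has a bounded fourth moment. This proves the second condition and gives uniform integrability for the first.

On $\mathcal G_n$, Lemma 2 with $f(x)=x$ gives $P_n\{w_{\widehat\lambda}(J+\Delta_{\widehat\beta})\}=O(1/n)$. Lemma 1 gives $P_n(w_{\widehat\lambda}J)=P_n\varphi+O_p(1/n)$. Since $P^0|\Delta_{\widehat\beta}|=O_p(n^{-1/2})$, inequality (4) gives $P_n(w_{\widehat\lambda}\Delta_{\widehat\beta})=P^0\Delta_{\widehat\beta}+o_p(n^{-1/2})$. Therefore
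$$
\sqrt n\,M_2^0(\widehat\beta)=-\sqrt n\,P_n\varphi+o_p(1),
$$
and its second moment tends to $V$. ∎
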